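# On Social Learning of a Changing State Without Forgetting

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We study agents who average their own Bayesian posterior with their neighbors' beliefs as if the state of the world were fixed, when in fact it changes. In a fixed world this rule learns exponentially fast, a property usually thought to prevent adaptation. We show that a large society can adapt nonetheless. Suppose that the network has a spectral gap, signals are conditionally independent and of small strength $\delta$, and the likelihoods of the finitely many states are linearly independent over the society as a whole. Then, even if an adversary moves the state, changes cost on average only logarithmically many periods of error, on top of an error rate at most proportional to the largest centrality. If the state is redrawn at rate $\alpha\le\delta^2/2$ and the $n$ agents are equally central, the long-run error has exact order $(\alpha/\delta^2)\log(\delta^2/\alpha)+1/n$. Linear independence is necessary for the adversarial bound to hold uniformly. With two states and informative agents near everyone, we also prove tracking without a spectral gap. This covers weak signals on lattices of dimension at least three, and signals of any strength when each agent spreads a fixed share of her trust over many neighbors.**

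## I. Introduction

The questions on which people consult one another rarely have permanent answers. The best supplier, the safest treatment and the condition of the economy all change, usually without notice. A society that has settled such a question must be able to reopen it. This paper asks whether it can do so when none of its members allows for change, and how many errors it makes along the way.

We work with the model of Jadbabaie *et al.* [2]. In each period, every agent applies Bayes' rule to a private signal and averages the result with the beliefs of her neighbors. Molavi, Rahnama Rad, Tahbaz-Salehi and Jadbabaie [1] proved that a fixed, identifiable state is then learned exponentially fast, at a rate governed by a Lyapunov exponent $\lambda_1$. One of their reasons for studying this rate was a changing state: they suggested that following one requires learning to be much faster than change.

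Later work drew a more pessimistic lesson. Bordignon *et al.* [3] observed that exponential learning makes agents stubborn, since a belief driven down for $t$ periods needs on the order of $t$ periods to recover. The usual remedy is a different rule, which discounts the past by an amount tuned to the rate of change [3], [4].

We identify conditions under which the original rule needs no remedy. The informal reason is that a likelihood ratio has mean one under the truth. A crowd that averages many independent likelihood ratios therefore barely reduces a belief that is already small. Such a belief decays only polynomially over a horizon that grows with the population, yet it grows geometrically once its state becomes true. With three or more states there is a further obstacle: recovering one state can push another down, and these losses can compound from one change to the next.

In Section IV we overcome this obstacle for any finite number of states. We assume a network with a spectral gap, weak independent signals, and linearly independent likelihoods. Proposition 1 bounds the total error against every state process, including one that reacts to the agents' beliefs. For a state redrawn at rate $\alpha\le\delta^2/2$ and equally central agents, Proposition 2 shows that the long-run belief in wrong states has order
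$$\frac{\alpha}{\delta^2}\log\frac{\delta^2}{\alpha}+\frac1n .$$
For small $\alpha$, the first term is the order of error of an optimal filter that knows $\alpha$ and sees one identifying stream of signals of strength $\delta$ [5]. An observer of all $n$ streams does better. Our agents, however, do not know $\alpha$, and none of them needs to be able to identify the state alone.

In Section V we show that linear independence is necessary for the bound of Proposition 1. Under identifiability alone, the society can become certain of a state that never occurs. In Section VI we treat two states, where the spectral gap and the weakness of signals can be replaced by a moment condition on the linearization used in [1].

The closest earlier work is that of Khammassi *et al.* [4], who obtain the scaling law of the optimal filter for a Markov state with the discounted rule of [3]. Our rule has nothing to tune, still learns a fixed state exactly, and is analyzed at finite horizons, uniformly in the size of the network. The slowness of linear averaging in a fixed world is studied in [6], [7]. Tracking a real-valued state by linear estimators is studied in [8]–[10]. Bounds that are logarithmic per change are familiar from prediction with expert advice, where they come from explicitly sharing weight among experts [11].

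Several ideas in the proofs have precedents elsewhere. The average belief resembles a multiplicative update for mixture weights [12]. Lemma 3 is a relative of the perceptron cycling theorem [13] and of path-length bounds for iterated projections [14]. Its construction borrows a device of Graf [15] and Yafaev [16] from scattering theory. The moment condition in Section VI is a finite-horizon form of weak disorder for directed polymers [17], and Lemma 4 adapts a stopping argument of Junk [18].

## II. Model

### A. Environment

There are $n$ agents and a finite set $\Theta$ of at least two states. Agent $i$ has a finite signal set $S_i$ and likelihoods $\ell_i(s|\theta)>0$. The *strength* of the signals is
$$\delta=\max_{i,s,\theta,\theta'}\frac{\ell_i(s|\theta)}{\ell_i(s|\theta')}-1,$$
which we take to be positive. With $K=1+\delta$, the ratio of any two mixtures of one agent's likelihoods lies in $[1/K,K]$. The network is a row-stochastic matrix $A=(a_{ij})$, and $a_{ii}$ is the *self-reliance* of agent $i$.

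### B. Belief Updates

Agent $i$ starts from a deterministic prior $\mu_{i,0}$. On seeing the signal $\omega_{i,t+1}$, she sets
$$\mu_{i,t+1}(\theta)=a_{ii}\,\mu_{i,t}(\theta)\frac{\ell_i(\omega_{i,t+1}|\theta)}{m_{i,t}(\omega_{i,t+1})}+\sum_{j\ne i}a_{ij}\,\mu_{j,t}(\theta),\tag{1}$$
where $m_{i,t}(s)=\sum_\theta\ell_i(s|\theta)\mu_{i,t}(\theta)$. This is the rule of [1], [2].

### C. States of the World

The state $\theta_t$ and the signals $\omega_{i,t}$ are adapted to a filtration $(\mathcal F_t)$. Given $\mathcal F_t$, the signals $\omega_{i,t+1}$ are independent across agents, with laws $\ell_i(\cdot|\theta_t)$. The state may thus depend on all past signals and beliefs.

A *spell* is a maximal interval on which the state is constant. For a horizon $T$, let $k$ be the expected number of spells in $\{0,\dots,T-1\}$. The state is *Markov with rate* $\alpha$ if in each period, with probability $\alpha$ and independently of the past, it is redrawn uniformly from $\Theta$.

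The *error* of agent $i$ is $\varepsilon_{i,t}=1-\mu_{i,t}(\theta_t)$. An agent whose most likely state is wrong has error at least $1/2$, so upper bounds on errors also bound wrong decisions.

### D. Some Notation

Write $\mathbb E_t=\mathbb E[\,\cdot\,|\mathcal F_t]$. Let $v$ be the probability vector of centralities, defined by $v^TA=v^T$, and let $v_{\max}$ be its largest entry. Put $\|f\|_v^2=\sum_iv_if_i^2$ and
$$x_t(\theta)=\sum_iv_i\mu_{i,t}(\theta),\qquad \nu_{i,t}(\theta)=\frac{\mu_{i,t}(\theta)}{x_t(\theta)},\qquad \varepsilon_t=1-x_t(\theta_t).$$
Thus $x_t$ is the average belief and $\varepsilon_t$ the average error. Let $h_0=\max_{i,\theta}\log(1/\mu_{i,0}(\theta))$, which is at least $\log2$.

Averaging (1) gives $x_{t+1}(\theta)=x_t(\theta)(1+Z_t(\theta))$, where
$$Z_t(\theta)=\sum_iv_ia_{ii}\nu_{i,t}(\theta)\left(\frac{\ell_i(\omega_{i,t+1}|\theta)}{m_{i,t}(\omega_{i,t+1})}-1\right),\qquad |Z_t(\theta)|\le\delta .\tag{2}$$
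The conditional mean of the term in parentheses is
$$w_{i,t}(\theta)=\sum_s\frac{(\ell_i(s|\theta)-m_{i,t}(s))\,(\ell_i(s|\theta_t)-m_{i,t}(s))}{m_{i,t}(s)} .\tag{3}$$
This is at most $\delta^2$, so
$$\mathbb E_t\,x_{t+1}(\theta)\le(1+\delta^2)\,x_t(\theta).\tag{4}$$

Let $\mathbb H=\{y\in\mathbb R^\Theta:\sum_\theta y_\theta=0\}$, and let $\mathbf e_\theta$ be the unit vectors of $\mathbb R^\Theta$. Let $\ell_i^0$ be the uniform mixture of agent $i$'s likelihoods. For $y\in\mathbb H$ put
$$u_i(y)(s)=\frac{\sum_\theta y_\theta\,\ell_i(s|\theta)}{\delta\,\ell_i^0(s)},$$
so that $|u_i(y)(s)|\le\|y\|_1$. Define symmetric operators on $\mathbb H$ by
$$y^TG_iy'=\sum_s\ell_i^0(s)\,u_i(y)(s)\,u_i(y')(s),\qquad G=\sum_iv_ia_{ii}G_i .$$
The eigenvalues of $G$ lie in $[0,|\Theta|]$.

## III. Assumptions

The first assumption is in force everywhere.

*Assumption 1:* The network is strongly connected, all self-reliances are positive, and all priors have full support.

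These are the conditions of [1], except that priors must now allow for every state.

*Assumption 2:* There is $g\in(0,1]$ such that $\|Af\|_v\le(1-g)\|f\|_v$ whenever $v^Tf=0$.

Complete networks and bounded-degree expanders with self-reliance $1/2$ satisfy this with $g$ independent of $n$. The network may be directed.

*Assumption 3:* There is $\kappa>0$ such that $y^TGy\ge\kappa\|y\|_2^2$ for all $y\in\mathbb H$.

Some $\kappa>0$ exists exactly when the vectors $(\ell_i(s|\theta))_{i,s}$, $\theta\in\Theta$, are linearly independent. Identifiability asks only that they be distinct.

The condition is collective. For example, take $|\Theta|$ equally large groups of equally central agents with self-reliance $1/2$. Let group $\theta$ observe a coin that is slightly biased in state $\theta$ and fair otherwise. Then $\kappa$ can be chosen to depend only on $|\Theta|$, although with three or more states no agent can tell all of them apart.

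## IV. Tracking

In this section $c$, $C$ and implied constants are positive and depend only on $|\Theta|$, $g$ and $\kappa$.

### A. Arbitrary Changes

Our main result makes no assumption on how the state moves.

*Proposition 1:* There are $\delta_0>0$ and $C$, depending only on $|\Theta|$, $g$ and $\kappa$, with the following property. If Assumptions 1–3 hold and $\delta\le\delta_0$, then for every state process and every $T\ge1$,
$$\sum_{t<T}\mathbb E\,\varepsilon_t\le C\left[\frac{h_0}{\delta^2}+\frac{k}{\delta^2}\log\Big(2+\frac{\delta^2T}{k}\Big)+v_{\max}T\right].\tag{5}$$

The proof rests on three lemmas. The first says that agents agree in relative terms, even about states they consider extremely unlikely.

*Lemma 1:* Let Assumptions 1 and 2 hold and $\delta\le g/4$. There is a deterministic $t_0\le Ch_0/\delta$ such that $\|\nu_t(\theta)-\mathbf 1\|_v\le5\delta/g$ for all $t\ge t_0$, all $\theta$ and all signal realizations. For a common prior one can take $t_0=0$.

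*Proof:* Let $\rho_t=\|\nu_t(\theta)-\mathbf 1\|_v$. By (1), $\mu_{t+1}(\theta)=(A+\Xi)\mu_t(\theta)$, where $\Xi$ is diagonal with entries in $[-\delta,\delta]$. Subtracting the $v$-mean does not increase $\|\cdot\|_v$, and $x_{t+1}(\theta)\ge(1-\delta)x_t(\theta)$. Hence
$$\rho_{t+1}\le\frac{(1-g)\rho_t+\delta(1+\rho_t)}{1-\delta}\le\Big(1-\frac g2\Big)\rho_t+2\delta .$$
It follows that $\rho_t\le(1-g/2)^t\rho_0+4\delta/g$. Since $\rho_0\le e^{h_0}$, we may take $t_0=\lceil(2/g)(h_0+\log(1/\delta))\rceil$. A common prior has $\rho_0=0$. ■

The second lemma describes the motion of the average belief. It matters that the remainder in the drift is proportional to the current error.

*Lemma 2:* Under the hypotheses of Lemma 1, fix $t\ge t_0$. Write $b_\theta=\mathbf e_\theta-x_t\in\mathbb H$ and $*=\theta_t$. With constants that do not depend on $\kappa$,
$$\mathbb E_tZ_t(\theta)=\delta^2\,b_\theta^TGb_*+O(\delta^3\varepsilon_t),\qquad \mathbb E_tZ_t(\theta)^2\le C(\delta^2v_{\max}+\delta^4\varepsilon_t).\tag{6}$$
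If Assumption 3 also holds and $\delta$ is small enough in terms of $|\Theta|,g,\kappa$, then
$$\mathbb E_tZ_t(*)\ge c\,\delta^2\varepsilon_t^2,\qquad \mathbb E_tZ_t(\theta)^2\ge\frac{c\,\delta^2}{n}(1-x_t(\theta))^4 .\tag{7}$$

*Proof:* Drop the index $t$ and put $\Delta_i=\mu_i-x\in\mathbb H$. Its coordinates sum to zero, so for every $\theta$,
$$\|\Delta_i\|_1\le2\sum_{\theta'\ne\theta}x(\theta')\,|\nu_i(\theta')-1|.$$
Using Lemma 1 for the first relation, we have for every $\theta$
$$\Big(\sum_iv_i\|\Delta_i\|_1^2\Big)^{1/2}\le C\delta\,(1-x(\theta)),\qquad \|b_\theta\|_1=2(1-x(\theta)).\tag{8}$$

Now $\ell_i(\cdot|\theta)-m_i=\delta\,\ell_i^0\,u_i(b_\theta-\Delta_i)$ and $\ell_i^0/m_i=1+O(\delta)$. Substituting in (3),
$$w_i(\theta)=\delta^2b_\theta^TG_ib_*+O(\delta^2\|\Delta_i\|_1+\delta^3\varepsilon),\qquad |b_\theta^TG_ib_*|\le4\varepsilon .$$
Multiply by $v_ia_{ii}\nu_i(\theta)$ and sum over $i$. By Cauchy–Schwarz, Lemma 1 and (8) at $*$, the remainders add up to $O(\delta^3\varepsilon)$. Replacing $\nu_i(\theta)$ by $1$ in the main term also costs $O(\delta^3\varepsilon)$. This proves the first part of (6).

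By independence, the conditional variance of $Z(\theta)$ is at most $\delta^2\sum_iv_i^2\nu_i(\theta)^2\le C\delta^2v_{\max}$. Adding the squared mean gives the second part.

For (7), let $\chi_i(\theta)=\sum_s(\ell_i(s|\theta)-m_i(s))^2/m_i(s)$. Then
$$K\delta^{-2}\chi_i(\theta)\ge(b_\theta-\Delta_i)^TG_i(b_\theta-\Delta_i)\ge\tfrac12b_\theta^TG_ib_\theta-\|\Delta_i\|_1^2 .$$
Multiply by $v_ia_{ii}\min(\nu_i(\theta),1)$ and sum. Lemma 1, (8) and $\|b_\theta\|_2\ge1-x(\theta)$ give, for small $\delta$,
$$\sum_iv_ia_{ii}\nu_i(\theta)\chi_i(\theta)\ge\frac{\delta^2}{K}\Big(\frac\kappa2-C\delta\Big)(1-x(\theta))^2\ge c\,\delta^2(1-x(\theta))^2 .\tag{9}$$
Since $w_i(*)=\chi_i(*)$, the first part of (7) follows.

Finally, let $\sigma_i^2$ be the variance of $\ell_i(\cdot|\theta)/m_i$ under $\ell_i(\cdot|*)$. Its variance under $m_i$ is $\chi_i(\theta)$, and $\ell_i(\cdot|*)\ge m_i/K$. Hence $\chi_i(\theta)/K\le\sigma_i^2\le\delta\sigma_i$. By Cauchy–Schwarz, the conditional variance of $Z(\theta)$ is
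$$\sum_i\big(v_ia_{ii}\nu_i(\theta)\sigma_i\big)^2\ge\frac1n\Big(\frac1{K\delta}\sum_iv_ia_{ii}\nu_i(\theta)\chi_i(\theta)\Big)^2 ,$$
and (9) completes the proof. ■

Lemma 2 shows that log-beliefs move along a combination of the vectors $G(\mathbf e_*-\mathbf e_\theta)$. To keep losses from compounding, we need one potential that decreases under every corrective move, whichever state is true. A Euclidean norm decreases too slowly when the move is nearly orthogonal to the current position. The next lemma provides a uniform margin.

*Lemma 3:* Let $\mathcal W$ be a finite set of nonzero vectors in a Euclidean space. There is a seminorm $\Psi$ whose one-sided directional derivatives satisfy
$$\partial_w\Psi(y)\le-1\qquad\text{whenever } w\in\mathcal W\text{ and }\langle y,w\rangle<0 .$$

*Proof:* We use induction on the dimension $d$ of the span of $\mathcal W$. For $d=0$ take $\Psi=0$. For $d\ge1$, composing with an orthogonal projection lets us assume that $\mathcal W$ spans the space.

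Let $\mathcal V$ be the set of proper subspaces spanned by subsets of $\mathcal W$, including $\{0\}$. For $V\in\mathcal V$, let $P_V$ be the orthogonal projection onto $V$ and $Q_V=I-P_V$. Let $\Psi_V$ be the seminorm on $V$ that the induction provides for $\mathcal W\cap V$.

Let $R$ be the maximum of $|w|^2/|Q_Vw|^2$ over $V\in\mathcal V$ and $w\in\mathcal W\setminus V$. Choose $0=\beta_0<\beta_1<\dots<\beta_d<1$ with $\beta_{j+1}>(1+R)\beta_j$, and put
$$N_V(y)=\frac{|Q_Vy|}{\sqrt{1-\beta_{\dim V}}},\qquad N(y)=\max_{V\in\mathcal V}N_V(y).$$

Suppose that $|y|=1$, $N_V(y)=N(y)$ and $w\in\mathcal W\setminus V$. Let $j=\dim V$. Since $N(y)\ge N_{\{0\}}(y)=1$, we have $|P_Vy|^2\le\beta_j$. The subspace $V'=V+\mathbb Rw$ either belongs to $\mathcal V$ or is the whole space. In both cases $|Q_{V'}y|^2\le(1-\beta_{j+1})N(y)^2$. Therefore
$$\frac{\langle Q_Vy,w\rangle^2}{|Q_Vw|^2}=|Q_Vy|^2-|Q_{V'}y|^2\ge\beta_{j+1}-\beta_j>R\beta_j .$$
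This gives $|\langle Q_Vy,w\rangle|>|\langle P_Vy,w\rangle|$. By compactness of the unit sphere, there is $\eta>0$ such that
$$|\langle Q_Vy,w\rangle|\ge|\langle P_Vy,w\rangle|+\eta\tag{10}$$
whenever $|y|=1$, $N_V(y)\ge N(y)-\eta$ and $w\in\mathcal W\setminus V$.

Let $L$ bound $\Psi_V(P_Vy)$ for all $V\in\mathcal V$ and all $y$ in the unit ball or in $\mathcal W$. Define
$$\Psi(y)=\max_{V\in\mathcal V}\Big\{\frac{L+1}{\eta}N_V(y)+\Psi_V(P_Vy)\Big\}.$$
Take $w\in\mathcal W$ and $y$ with $\langle y,w\rangle<0$. By homogeneity, assume $|y|=1$. It suffices to bound the derivative of each term that attains the maximum at $y$. Any such term has $N_V(y)\ge N(y)-\eta$.

If $w\in V$, then $N_V$ is constant along $w$ and $\langle P_Vy,w\rangle<0$. The derivative is at most $-1$ by induction.

If $w\notin V$, then (10) and $\langle y,w\rangle<0$ force $\langle Q_Vy,w\rangle\le-\eta$. Hence $\partial_wN_V(y)\le-\eta$, and the derivative is at most $-(L+1)+L=-1$. ■

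*Proof of Proposition 1:* Apply Lemma 3 on $\mathbb H$, with $\langle y,y'\rangle=y^TG^{-1}y'$, to the vectors $G(\mathbf e_\theta-\mathbf e_{\theta'})$, $\theta\ne\theta'$. The inner product of $y$ with such a vector is $y_\theta-y_{\theta'}$.

Convolve the resulting seminorm with a smooth probability density on $\mathbb H$ supported in $\{\|y\|_\infty<1/2\}$. This produces a smooth $\Psi\ge0$, with bounded gradient and Hessian, such that
$$\nabla\Psi(y)^TG(\mathbf e_\theta-\mathbf e_{\theta'})\le-1\qquad\text{whenever } y_{\theta'}\ge y_\theta+1 .\tag{11}$$
After doubling $\Psi$, inequality (11) holds for all operators near $G$. The symmetric operators with spectrum in $[\kappa,|\Theta|]$ form a compact set, so finitely many functions $\Psi$ serve all of them. We may therefore assume that $\Psi(0)$ and the bounds on the derivatives depend only on $|\Theta|$ and $\kappa$.

Let $y_t$ be the vector $(\log x_t(\theta))_\theta$ with its mean subtracted. Fix $t\ge t_0$ and write $*=\theta_t$. The number $b_\theta^TGb_*$ differs from $(Gb_*)_\theta$ by an amount independent of $\theta$, and $\nabla\Psi\in\mathbb H$. Taylor's formula and (6) thus give
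$$\mathbb E_t\Psi(y_{t+1})-\Psi(y_t)\le\delta^2\,\nabla\Psi(y_t)^TGb_*+C\delta^3\varepsilon_t+C\delta^2v_{\max}.$$

Expand $b_*=\sum_{\theta\ne*}x_t(\theta)(\mathbf e_*-\mathbf e_\theta)$. Inequality (11) applies to each $\theta$ with $x_t(\theta)\ge3x_t(*)$. The remaining states $\theta\ne*$ have total mass at most
$$\min\{\varepsilon_t,\,3|\Theta|(1-\varepsilon_t)\}\le6|\Theta|\,\varepsilon_t(1-\varepsilon_t).$$
For small $\delta_0$ we conclude that
$$\mathbb E_t\Psi(y_{t+1})-\Psi(y_t)\le\delta^2\Big(-\frac{\varepsilon_t}{2}+C\varepsilon_t(1-\varepsilon_t)+Cv_{\max}\Big).\tag{12}$$

A second potential controls the middle term. Let $\zeta=k/(\delta^2T)$ and
$$\varepsilon_t^+=1-x_{t+1}(\theta_t)=\varepsilon_t-(1-\varepsilon_t)Z_t(*).$$
Concavity of the logarithm and (7) give
$$\mathbb E_t\log\frac{\varepsilon_t+\zeta}{\varepsilon_t^++\zeta}\ge c\,\delta^2\,\frac{(1-\varepsilon_t)\varepsilon_t^2}{\varepsilon_t+\zeta}\ge c\,\delta^2\big(\varepsilon_t(1-\varepsilon_t)-\zeta\big).$$
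We have $\varepsilon_t^+=\varepsilon_{t+1}$ unless the state changes. The logarithms therefore telescope within each spell, to at most $\log(1+1/\zeta)$. It follows that
$$\delta^2\sum_{t_0\le t<T}\mathbb E\,\varepsilon_t(1-\varepsilon_t)\le Ck\log\Big(2+\frac{\delta^2T}{k}\Big).\tag{13}$$

Sum (12) over $t_0\le t<T$, and use (13) and $\Psi\ge0$. Since $x_{t_0}(\theta)\ge(1-\delta)^{t_0}e^{-h_0}$, we have $\Psi(y_{t_0})\le Ch_0$. The first $t_0$ periods contribute an error of at most $t_0\le Ch_0/\delta^2$. This proves (5). ■

Tracking here does not require the exponential rate of [1] to exceed the rate of change. Indeed, (6) gives $\mathbb E_t\log(1+Z_t(\theta))\ge-C\delta^2(\varepsilon_t+v_{\max})$. For a fixed state, $\varepsilon_t\to0$ almost surely [2]. By the martingale law of large numbers, false beliefs then decay at an exponential rate of at most $C\delta^2v_{\max}$. When the agents are equally central, this rate vanishes as $n$ grows, while (5) improves.

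### B. Markov Changes

For equally central agents, both long-run terms of (5) are attained.

*Proposition 2:* Let Assumptions 1–3 hold and $\delta\le\delta_0$. Let the state be Markov with rate $0<\alpha\le\delta^2/2$, and put $\beta=\alpha/\delta^2$. Every limit point $\bar\varepsilon$ of $\frac1T\sum_{t<T}\mathbb E\varepsilon_t$ satisfies
$$c\Big(\beta\log\frac1\beta+\frac1n\Big)\le\bar\varepsilon\le C\Big(\beta\log\frac1\beta+v_{\max}\Big).$$
In particular, the two bounds have the same order when $A$ is doubly stochastic.

*Proof:* The upper bound follows from (5), whose right side increases with $k$, and from $k\le1+\alpha T$. We prove the two lower bounds separately.

The event $\{\theta_{t+s}\ne\theta_t\}$ is independent of $\mathcal F_t$ and has probability $\pi_s\ge\frac12(1-e^{-\alpha s})$. On this event $x_t(\theta_{t+s})\le\varepsilon_t$. The state is exogenous, so (4) also holds conditionally on its whole path. Hence
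$$\mathbb E\varepsilon_{t+s}\ge\pi_s\big(1-e^{\delta^2s}\,\mathbb E\varepsilon_t\big).$$
Averaging over $t$ yields $\bar\varepsilon\ge\frac12\min(\pi_s,e^{-\delta^2s})$. Take $s=\lceil\log(1/\beta)/(2\delta^2)\rceil$. Then $\pi_s\ge c\beta\log(1/\beta)$ and $e^{-\delta^2s}\ge c\sqrt\beta\ge c\beta\log(1/\beta)$.

For the term $1/n$, use $\log(1+Z)\le Z-Z^2/4$ together with
$$(1-x_t(\theta))^4\ge1_{\{\theta\ne\theta_t\}}-4\varepsilon_t .$$
By (6) and (7), for every $\theta$ and $T\ge t_0$,
$$\log x_T(\theta)\le C\delta^2\sum_{t<T}\varepsilon_t-\frac{c\,\delta^2}{n}\,\#\{t_0\le t<T:\theta_t\ne\theta\}+U_T(\theta),$$
where $U(\theta)$ is a martingale with bounded increments, started at zero. For at least one $\theta$ the left side is at least $-\log|\Theta|$. Each count, divided by $T$, tends to $1-1/|\Theta|\ge1/2$ almost surely. Also $\mathbb E\max_\theta|U_T(\theta)|=O(\sqrt T)$. Taking the maximum over $\theta$, then expectations, and dividing by $T$ gives $\bar\varepsilon\ge c/n$. ■

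## V. Failure of Tracking

Identifiability is enough to learn a fixed state. We now show that it is not enough to follow a moving one. First, Assumption 3 is necessary for (5): in a large society with weak signals, that bound with a given constant forces a lower bound on $\kappa$.

*Proposition 3:* For every $C_1$ there is $\eta>0$, depending only on $C_1$, $|\Theta|$ and $g$, with the following property. Let Assumptions 1 and 2 hold, and let $\delta$, $v_{\max}$ and the least eigenvalue of $G$ all be at most $\eta$. Then (5) with $C=C_1$ fails for some common prior, state process and horizon.

*Proof:* Let $y\in\mathbb H$ be an eigenvector for the least eigenvalue, scaled so that its positive coordinates sum to one. Put
$$Y_t=-\sum_\theta y_\theta\log x_t(\theta),\qquad\text{so that}\qquad\min_\theta x_t(\theta)\le e^{-Y_t}.$$

Fix an integer $J\ge4$. Take the prior proportional to $e^{-J}$ where $y_\theta>0$ and to $1$ elsewhere. Then $Y_0=J$ and $h_0\le J+\log|\Theta|$. Let $\tau=\lfloor J/(4\delta^2)\rfloor$ and $T=J\tau$. At each multiple of $\tau$, move the state to a minimizer of $x_t$. Thus $k\le J$.

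Since $\sum_\theta y_\theta b_\theta=y$, (6) shows that the increments of $Y_t$ have conditional mean and second moment $O(\delta^2\eta)$. Hence, for $t\le T$,
$$\mathbb E|Y_t-J|\le C(\eta J^2+\sqrt\eta\,J)\le J/4,$$
provided $\eta$ is small in terms of $J$. At the start of each block we therefore have $x_t(\theta_t)\le e^{-J/2}$ with probability at least $1/2$. By (4), the conditional mean of this belief grows by a factor of at most $e^{J/4}$ during the block. So $\mathbb E\varepsilon_t\ge\frac12(1-e^{-J/4})\ge\frac14$ for all $t<T$.

On the other hand, $T\ge J^2/(8\delta^2)$, so the right side of (5) is at most $C_1T\cdot O(J^{-1}\log J+\eta)$. Choose $J$ large and then $\eta$ small. ■

The failure can also be permanent.

*Proposition 4:* Let $\Theta=\{-,0,+\}$, and let all agents have the same likelihoods $\ell$ and the same self-reliance $a$. For $\theta,\theta'\in\{-,+\}$ put
$$\Gamma_{\theta\theta'}=1-a+a\sum_s\frac{\ell(s|\theta)\,\ell(s|\theta')}{\ell(s|0)},$$
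and suppose that $\Gamma_{++}\Gamma_{+-}<1$ and $\Gamma_{--}\Gamma_{+-}<1$. Let the state alternate between $+$ and $-$ in spells of any fixed length $\tau$. Then there is a common prior with full support, depending on $n$ and $\tau$, for which $\mu_{i,t}(0)\to1$ for all $i$ with probability at least $1/2$.

*Proof:* For $\theta\in\{-,+\}$, let $z_t^\theta$ solve the linear recursion obtained from (1) by replacing $m_{i,t}$ with $\ell(\cdot|0)$, starting from $z_0^\theta=\mathbf 1$. Then $\mathbb Ez_{i,t}^\theta=\prod_{s<t}\Gamma_{\theta\theta_s}$, which decays geometrically. Hence $Y=\sum_{t,i}(z^+_{i,t}+z^-_{i,t})$ has finite mean.

Give each of $+$ and $-$ the prior mass $\eta=1/(8\,\mathbb EY)$. With probability at least $1/2$ we have $\eta Y\le1/4$. Work on this event.

Let $f_t=\max_i(1-\mu_{i,t}(0))$. Since $m_{i,t}\ge(1-f_t)\,\ell(\cdot|0)$,
$$\mu_{i,t}(\theta)\le\eta\,z_{i,t}^\theta\prod_{s<t}(1-f_s)^{-1},\qquad\theta\in\{-,+\}.$$
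If $\sum_{s<t}f_s\le1/2$, the products up to time $t$ are at most $2$, and so $\sum_{s\le t}f_s\le2\eta Y\le1/2$. By induction $\sum_tf_t\le1/2$, whence $f_t\to0$. ■

Suppose that $\ell(\cdot|0)$ is the midpoint of two distinct likelihoods $\ell(\cdot|\pm)$. Then both products equal $1-(\Gamma_{++}-1)^2<1$. A coin with three equally spaced biases is therefore an example, although each agent could learn a fixed bias alone.

The inequalities are strict. With three or more signals, they survive a perturbation that makes the likelihoods linearly independent. Taking complete networks with $n$ and $\tau$ large then shows that the restriction $\delta\le\delta_0$ cannot be removed from Proposition 1.

## VI. Two States

With two states, recovering one cannot damage a third. This lets us treat strong signals and slowly mixing networks, and bound the error of every individual. Let $\Theta=\{0,1\}$, write $\theta'$ for the state other than $\theta$, and put
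$$I_i=\sum_s\frac{(\ell_i(s|1)-\ell_i(s|0))^2}{\ell_i^0(s)}\le4 .$$

*Assumption 4:* There are $D\ge1$ and $\iota>0$ such that, for every $i$, some $s\in\{0,\dots,D-1\}$ satisfies $\sum_j(A^s)_{ij}a_{jj}I_j\ge\iota$.

In words, everyone is close to informative agents. For the next condition, freeze the state at $\theta'$ and let
$$L_{i,t}=\frac{\ell_i(\omega_{i,t}|\theta)}{\ell_i(\omega_{i,t}|\theta')},\qquad M_t=A+\operatorname{diag}\big(a_{ii}(L_{i,t}-1)\big),\qquad z_t=M_t\cdots M_1\mathbf 1 .$$
The matrices $M_t$ are the Jacobians studied in [1]. They are i.i.d. with mean $A$.

*Assumption 5:* There are $p\in(1,2]$, $B\ge1$ and an integer $N\ge1$ such that $\mathbb Ez_{i,t}^p\le B$ for both choices of $\theta$, all $i$ and all $t\le N$.

Corollary 1 below verifies this with large $N$ for two classes of networks. Until then, constants depend only on $\delta,D,\iota,p,B$.

*Proposition 5:* Let $|\Theta|=2$ and let Assumptions 1, 4 and 5 hold. For every deterministic state sequence with $k$ spells before time $T$,
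$$\sum_{t<T}\max_i\mathbb E\,\varepsilon_{i,t}\le C\Big[h_0+k\log\Big(2+\frac Tk\Big)+\frac TN\Big].$$

The proof compares how slowly a belief erodes with how quickly it recovers.

*Lemma 4:* There is a constant $r\in(0,1]$ such that, for all $i$ and $t$,
$$\mathbb Ez_{i,t}^p\le B^{\lceil t/N\rceil},\qquad\mathbb Ez_{i,t}^{-r}\le2^{\lceil t/N\rceil}.$$

*Proof:* The variable $z_{i,t}$ has the law of $W_t=(M_1\cdots M_t\mathbf 1)_i$. This is a mean-one martingale with $W_{t+1}\ge W_t/K$. Given the past at a stopping time $\sigma\le t$, the ratio $W_t/W_\sigma$ is a convex combination of variables distributed as the $z_{j,t-\sigma}$. By Jensen's inequality, $\max_i\mathbb Ez_{i,t}^p$ and $\max_i\mathbb Ez_{i,t}^{-r}$ are submultiplicative in $t$. It remains to show that $R=\max_{i,\,t\le N}\mathbb Ez_{i,t}^{-r}$, which lies in $[1,\infty)$, is at most $2$.

Let $\sigma$ be the first time that $W\le1/2$. For $t\le N$, optional stopping and Hölder's inequality give
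$$1\le\tfrac12+B^{1/p}\,\mathbb P(\sigma>t)^{1-1/p}.$$
Thus $\mathbb P(\sigma>t)\ge\pi$ for a constant $\pi>0$. Since $W_\sigma\ge1/(2K)$,
$$R\le(2K)^r\big(\pi+(1-\pi)R\big).$$
Choose $r$ with $(2K)^r(1-\pi/2)\le1$. Then $R>2$ would make the right side smaller than $R$. ■

Fix $\theta$, and put
$$q=\frac{r(p-1)}{2p}\le\frac14,\qquad \psi_{i,t}=\mathbb E\big[\mu_{i,t}(\theta)^{-q}\big]-1,\qquad \psi_t=\max_i\psi_{i,t}.$$

*Lemma 5:* If the state is $\theta'$ in periods $t,\dots,t+s-1$, then
$$1+\psi_{t+s}\le C(1+s)\,e^{Cs/N}(1+\psi_t).$$

*Proof:* Shift time so that $t=0$, and write $\mu_t$ for $\mu_t(\theta)$. The vector $\mu_0$ is now random, but it is independent of the later signals.

Let $f(\xi)=\xi/(1+K\xi)$, an increasing function. Rule (1) gives $\mu_{t+1}\ge M_{t+1}f(\mu_t)$ coordinatewise. For $\eta\in(0,1]$ define
$$\tilde\mu_0=\mu_0,\qquad\tilde\mu_{t+1}=M_{t+1}\operatorname{diag}\big((1+K\eta z_{j,t})^{-1}\big)\tilde\mu_t .$$
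Then $\tilde\mu_t\le z_t$, and induction gives $\mu_t\ge\eta\tilde\mu_t$. This holds for every realization and every $\eta$, so $\eta$ may depend on the signals.

Fix $i$. Give each path $j_0,\dots,j_s=i$ the weight $\prod_{t<s}(M_{t+1})_{j_{t+1}j_t}$. The weights sum to $z=z_{i,s}$. Let $\langle\cdot\rangle$ denote the weighted average over paths. Then
$$\tilde\mu_{i,s}=z\,\Big\langle\mu_{j_0,0}\prod_{t<s}(1+K\eta z_{j_t,t})^{-1}\Big\rangle .$$
Put $F=\langle\sum_{t<s}z_{j_t,t}^{p-1}\rangle$ and $\eta=(1+F)^{-1/(p-1)}$. Jensen's inequality and $\log(1+\xi)\le\xi^{p-1}/(p-1)$ give $\mu_{i,s}\ge c\,\eta z\exp\langle\log\mu_{j_0,0}\rangle$. Applying Jensen's inequality again,
$$\mu_{i,s}^{-q}\le C\Lambda\,\langle\mu_{j_0,0}^{-q}\rangle,\qquad\Lambda=(\eta z)^{-q}=z^{-r/2}(z+zF)^{r/(2p)} .$$
Both $\Lambda$ and the path weights are independent of $\mu_0$. Therefore $1+\psi_{i,s}\le C(1+\psi_0)\,\mathbb E\Lambda$.

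Splitting paths at time $t$ gives
$$\mathbb E[zF]=\sum_{t<s}\sum_j(A^{s-t})_{ij}\,\mathbb Ez_{j,t}^p\le sB^{\lceil s/N\rceil}.$$
By Cauchy–Schwarz, Lemma 4 and $r/p\le1$, we obtain $\mathbb E\Lambda\le2^{\lceil s/N\rceil}(1+sB^{\lceil s/N\rceil})$. ■

*Lemma 6:* While the state is $\theta$, $\psi_t$ does not increase. If the state is $\theta$ in periods $t,\dots,t+D-1$, then $\psi_{t+D}\le\psi_t-c\,\varphi(\psi_t)$, where $\varphi(\psi)=\psi^2/(1+\psi)$.

*Proof:* Suppose that agent $i$ assigns probability $\xi$ to the true state $\theta$. Her Bayesian posterior is $\xi/X$, where $X=m_i(\omega)/\ell_i(\omega|\theta)$. The variable $X$ lies in $[1/K,K]$, has mean one, and has variance at least $(1-\xi)^2I_i/2$. By strict concavity, for a constant $c_1\in(0,1/4]$,
$$\mathbb EX^q\le1-c_1I_i(1-\xi)^2\le1-c_1I_i(1-\xi^q)^2 .$$
With $\psi=\xi^{-q}-1$, this reads $\mathbb E(\xi/X)^{-q}-1\le\psi-c_1I_i\varphi(\psi)$. The right side is concave and nondecreasing in $\psi$. Convexity of $\xi\mapsto\xi^{-q}$ now yields
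$$\psi_{i,t+1}\le a_{ii}\big(\psi_{i,t}-c_1I_i\varphi(\psi_{i,t})\big)+\sum_{j\ne i}a_{ij}\psi_{j,t}.$$
In particular $\psi_{i,t+1}\le\sum_ja_{ij}\psi_{j,t}$, which proves the first claim.

Moreover, $\psi_{j,t'+1}\le\psi_t-c_1a_{jj}I_j\varphi(\psi_t)$ for every $j$ and every $t'\ge t$ in the spell. Given $i$, take $s$ from Assumption 4 and $t'=t+D-1-s$. Averaging $s$ more times gives $\psi_{i,t+D}\le\psi_t-c_1\iota\,\varphi(\psi_t)$. ■

*Proof of Proposition 5:* Let $\zeta=k/T\le1$ and $\Phi_t=\log(1+\psi_t/\zeta)$. Then
$$0\le\log(1+\psi_t)\le\Phi_t\le\log(1+\psi_t)+\log(1/\zeta).$$
By Lemma 5, a spell of $\theta'$ of length $s$ raises $\Phi$ by at most $C+\log(1+s)+Cs/N+\log(1/\zeta)$. By concavity, $\Phi_0$ and all these increases add up to at most $C[h_0+k\log(2+T/k)+T/N]$.

Cut the spells of $\theta$ into blocks of length $D$. At most $Dk$ periods are left over, and $\Phi$ does not increase in them. By Lemma 6, a block starting at $t$ lowers $\Phi$ by at least
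$$\frac{c\,\varphi(\psi_t)}{\psi_t+\zeta}\ge c\,\Big(\tfrac12\min(\psi_t,1)-\zeta\Big).$$
Since $1-\xi\le(\xi^{-q}-1)/q$, every agent's expected error in each period of that block is at most $\min(\psi_t,1)/q$. Summing over blocks, and using $\Phi\ge0$ and $\zeta T=k$, bounds the errors made while the state is $\theta$. Adding the bounds for the two states completes the proof. ■

*Corollary 1:* Let $|\Theta|=2$, let Assumptions 1 and 4 hold, and let the state be Markov with rate $0<\alpha\le1/2$. For every agent $i$, $\limsup_T\frac1T\sum_{t<T}\mathbb E\varepsilon_{i,t}$ is at most:

(i) $C(\alpha\log(1/\alpha)+\eta^\gamma)$, if all self-reliances are at most $\bar a<1$ and all other weights are at most $\eta$. Here $\delta$ is arbitrary, and $\gamma>0$ depends only on $\bar a$ and $\delta$.

(ii) $C(\alpha\log(1/\alpha)+1/n)$ on a cubic torus of dimension $d\ge3$, with self-reliance $1/2$ and equal weights on the $2d$ neighbors, if $\delta$ is small enough in terms of $d$.

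The constant $C$ depends only on $\delta,D,\iota$ and on $\bar a$ or $d$.

*Proof:* Condition on the state path, apply Proposition 5, and use concavity in $k$. It remains to verify Assumption 5. Iterating the recursion for $z_t$,
$$z_{i,t}=1+\sum_{s=1}^t\sum_j(A^{t-s})_{ij}\,a_{jj}(L_{j,s}-1)\,z_{j,s-1}.\tag{14}$$
The summands, ordered by $(s,j)$, are martingale differences. Let $R=\max_{j,\,t\le N}\|z_{j,t}\|_{L^p}$.

(i) Let $A_0$ be the off-diagonal part of $A$. Since $(A_0A^{s+1})_{ij}\le\bar a(A_0A^s)_{ij}+\eta$, all entries of $A_0A^s$ are at most $\eta'=\eta/(1-\bar a)$. Its row sums are at most one.

The von Bahr–Esseen inequality [19] states that $\mathbb E|\sum X_l|^p\le2\sum\mathbb E|X_l|^p$ for martingale differences and $1\le p\le2$. Applied to (14) multiplied by $A_0$, it gives, for $t\le N$,
$$\|(A_0z_t)_i\|_{L^p}\le1+\big(2N\eta'^{\,p-1}\big)^{1/p}\delta R .$$
Also $z_{i,t+1}=a_{ii}L_{i,t+1}z_{i,t}+(A_0z_t)_i$ and $\mathbb EL_{i,t+1}^p\le K^{p-1}$. Hence
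$$R\le1+\Big(\bar aK^{(p-1)/p}+\big(2N\eta'^{\,p-1}\big)^{1/p}\delta\Big)R .$$
Choose $p\in(1,2]$ so that the first term in parentheses is at most $(1+\bar a)/2$. Then take $N=\lfloor c\,\eta^{-(p-1)}\rfloor$ with $c$ so small that the second is at most $(1-\bar a)/4$. This gives $R\le4/(1-\bar a)$, and the claim follows with $\gamma=p-1$. If $N=0$, the claim is trivial.

(ii) Take $p=2$ and $N=n$. Orthogonality in (14) gives
$$R^2\le1+\delta^2R^2\max_i\sum_{s<n}\sum_j(A^s)_{ij}^2 .$$
The inner sum is the return probability $(A^{2s})_{ii}$, which on the torus is at most $1/n+C_d(1+s)^{-d/2}$. For $d\ge3$ the double sum is therefore bounded uniformly in $n$. Thus $R^2\le2$ for small $\delta$. ■

## VII. Conclusion

Linear averaging of beliefs can give a society an ability to adapt that none of its members would have alone. On networks with a spectral gap and weak independent signals, it tracks any finite set of states with linearly independent likelihoods. For Markov changes and equally central agents, we determined the long-run error up to constant factors. Linear independence is necessary for the uniform bound against arbitrary changes. For two states with informative agents near everyone, tracking extends to strong signals when trust is widely spread, and to weak signals on lattices of dimension at least three.

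Two questions remain open for three or more states. We do not know whether Proposition 1 has an analogue on slowly mixing networks such as three-dimensional lattices. For strong signals, Proposition 4 shows that linear independence is insufficient, and we do not know the condition that replaces it.
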